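# A SHORT PROOF OF UNIFORM CONVERGENCE FOR TRUNCATED PARTICLE FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heine and Crisan proved that the filter with truncated likelihoods, and a class of particle filters built on it, approximate the discrete-time filter uniformly in time when the observations are accurate enough. We give a short, self-contained proof of both theorems with the same rates. The framework is theirs: the drift is Lipschitz up to an additive constant, the observation function is a bounded perturbation of a bi-Lipschitz bijection, the noise densities obey two-sided bounds of exponential type, and the initial density obeys such an upper bound. The one-step error of the particle filter must decay fast enough in the truncation radius. The proof uses an inequality for two copies of the signal and Bayes' formula on a finite time window. It needs no condition comparing the observation noise with the signal noise.

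*Keywords:* Nonlinear filtering; truncated likelihood; particle approximation; time-uniform error bound

2020 Mathematics Subject Classification: Primary 93E11; Secondary 60G35; 65C35

## 1. Introduction

Discrete-time filtering is concerned with estimating the current state of a hidden Markov chain from noisy measurements. Here the *signal* $X$ and the *observations* $Y$ take values in $\mathbb R^d$ and satisfy

$$X_i=f_i(X_{i-1})+W_i,\qquad Y_i=h_i(X_i)+V_i,\qquad i>0,$$

where $f_i$ and $h_i$ are measurable and $X_0,W_1,V_1,W_2,V_2,\ldots$ are independent. The *filter* $\pi_i$ is the conditional law of $X_i$ given $\mathcal Y_i:=\sigma(Y_1,\ldots,Y_i)$, and $\pi_0$ is the law of $X_0$. The filter can rarely be computed exactly. A family of approximations is *uniformly convergent* if its mean error tends to zero uniformly in $i$.

For mixing signals, uniform convergence of interacting particle filters was proved by Del Moral and Guionnet [1]. LeGland and Oudjane [6] and Oudjane and Rubenthaler [7] treated nonmixing signals by truncating the likelihood. Heine and Crisan [4] extended this approach to a class of algorithms that includes importance sampling. In [4] and [7] the contraction estimate for the truncated filter deteriorates as the truncation radius $\Delta$ grows. The loss must be offset by light tails of the observation noise, and much of the work goes into balancing the two effects.

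Stability of the exact filter is known not to require such a balance. Van Handel [8] showed this without rates, and Douc, Gassiat, Landelle and Moulines [3] obtained exponential rates under moment conditions. The method of [3] compares two copies of the signal, following Kleptsyna and Veretennikov [5] and Douc, Fort, Moulines and Priouret [2].

Theorems 3.1 and 4.1 below imply the two main theorems of [4], which carry the same numbers. As in [1], we restart the filter a fixed number of steps before time $i$ and add up the errors made since then. The effect of restarting is bounded by Lemma 2.2, a product form of the two-copy inequality of [2] and [3] (see Proposition 2 in the preprint version of [3]). In [3] the numerator and denominator of the resulting bound are estimated separately. We instead identify their ratio, by Bayes' formula, as a conditional mean of a product of independent random variables. A related averaging over the observations is used for recurrent signals in [5].

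This gives a rate of forgetting that does not depend on $\Delta$. A window of length polynomial in $\Delta$ is then enough, and a union bound deals with large noise values. The Markov kernel representation and Dobrushin estimates used in [4], its convolution estimates, and its systems of inequalities between tail constants are no longer needed. No result from the references is used in the proofs.

Throughout, we make the assumptions of [4], with constants that do not depend on $i$.

**(A1)** For some $\alpha,\delta>0$ and all $x,y$, we have $\|f_i(x)-f_i(y)\|\le\alpha\|x-y\|+\delta$.

**(A2)** We have $h_i=\tilde h_i+\bar h_i$, where $\|\bar h_i(x)\|\le\gamma$ for all $x$, and $\tilde h_i$ is a $\beta_0$-Lipschitz bijection with a $\beta$-Lipschitz inverse.

**(A3)** The variable $W_i$ has a density satisfying

$$m_1\exp(-a_1\|x\|^{b_1})\le\rho_{W_i}(x)\le M_1\exp(-A_1\|x\|^{B_1}).$$

**(A4)** The variable $V_i$ has a density satisfying

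$$m_2\exp(-a_2\|x\|^{b_2})\le\rho_{V_i}(x)\le M_2\exp(-A_2\|x\|^{B_2}),$$

and $V_0:=X_0/\beta$ has a density satisfying the same upper bound.

All constants in (A3) and (A4) are positive, and (A4) forces $B_2\le b_2$. We write

$$B:=\min(B_1,B_2),\qquad \kappa:=a_1(\alpha\beta+\beta)^{b_1}.$$

Section 2 contains the notation and two lemmas. The truncated filter is treated in Section 3 and its particle approximations in Section 4.

## 2. The filter and its truncation

Let $\lambda$ be Lebesgue measure and write $\mu(v):=\int v\,\mathrm d\mu$. For $g\ge0$ with $0<\mu(g)<\infty$, the probability measure $g\cdot\mu$ is defined by $(g\cdot\mu)(v):=\mu(gv)/\mu(g)$. The signal kernel $K_j$ has density $k_j(x,y):=\rho_{W_j}(y-f_j(x))$, and the likelihood is $g_j(x):=\rho_{V_j}(Y_j-h_j(x))$. Thus $0<k_j\le M_1$ and $0<g_j\le M_2$.

For $\Delta>0$ and $j>0$, put

$$C_j:=\{x:\|Y_j-\tilde h_j(x)\|\le\Delta\},\qquad g_j^\Delta:=g_j\mathbf 1_{C_j},\qquad z_j:=\tilde h_j^{-1}(Y_j).$$

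By (A2), $C_j$ lies between the balls of radii $\Delta/\beta_0$ and $\beta\Delta$ about $z_j$. We also set $z_0:=0$ and $C_0:=\{x:\|x\|\le\beta\Delta\}$. The exact filter and the *truncated filter* are given by

$$\pi_j=g_j\cdot(\pi_{j-1}K_j),\qquad \pi_j^\Delta:=g_j^\Delta\cdot(\pi_{j-1}^\Delta K_j),\qquad\pi_0^\Delta:=\pi_0.$$

Fix a number $a>\kappa$ and put $\Lambda:=\exp(a\Delta^{b_1})$. The constants $c_1,c_2,\ldots$ are positive. They, and the threshold implicit in the phrase "for large $\Delta$", depend only on $a$, $d$ and the constants in the assumptions.

**Lemma 2.1.** *For large $\Delta$ and all $j>0$, there is an event $\Omega_j\in\mathcal Y_j$ such that*

$$\mathrm P(\Omega_j^c)+\mathrm P(X_j\notin C_j)\le\exp(-c_1\Delta^B)\tag{2.1}$$

*and, on $\Omega_j$,*

$$\Lambda^{-1}M_1\lambda(v)\le\sigma K_j(v)\le M_1\lambda(v).\tag{2.2}$$

*Here $v\ge0$ is any measurable function vanishing outside $C_j$, and $\sigma$ is either $\pi_{j-1}$ or any probability measure carried by $C_{j-1}$.*

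*Proof.* Choose $s>0$ with $a_1(\alpha\beta+\beta+s)^{b_1}<a$, and let

$$\Omega_j:=\{\|z_j-f_j(z_{j-1})\|\le s\Delta\}\cap\{\pi_{j-1}(C_{j-1})\ge\tfrac12\}.$$

On $\Omega_j$, for $x\in C_{j-1}$ and $y\in C_j$, (A1) gives $\|y-f_j(x)\|\le(\alpha\beta+\beta+s)\Delta+\delta$. Hence $k_j(x,y)\ge2M_1/\Lambda$ for large $\Delta$, by (A3). Since $\sigma(C_{j-1})\ge\frac12$ and $k_j\le M_1$, we obtain (2.2).

For all $j\ge0$ we have $\|X_j-z_j\|\le\beta(\gamma+\|V_j\|)$, and $X_j\notin C_j$ implies $\|V_j\|>\Delta-\gamma$. Therefore, for $j>0$,

$$\|z_j-f_j(z_{j-1})\|\le\beta(\gamma+\|V_j\|)+\|W_j\|+\alpha\beta(\gamma+\|V_{j-1}\|)+\delta.$$

For large $\Delta$, the first condition in $\Omega_j$ can thus fail only if one of these three noise norms exceeds a fixed positive multiple of $\Delta$. By Markov's inequality, the second condition fails with probability at most $2\,\mathrm P(X_{j-1}\notin C_{j-1})$. By (A3) and (A4), $\mathrm P(\|W_j\|>t)$ and $\mathrm P(\|V_j\|>t)$ are at most constant multiples of $\exp(-A_1t^{B_1}/2)$ and $\exp(-A_2t^{B_2}/2)$, respectively. This proves (2.1). $\square$

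Now fix a time $i>0$ and a measurable function $\varphi$ with $\|\varphi\|_\infty\le1$. Starting from $u_i:=g_i^\Delta\varphi$ and $\psi_i:=g_i^\Delta$, define

$$u_{j-1}:=g_{j-1}^\Delta K_j(u_j),\qquad\psi_{j-1}:=g_{j-1}^\Delta K_j(\psi_j),\qquad 1<j\le i.$$

These functions are bounded, $|u_j|\le\psi_j$, and $\psi_j$ is positive exactly on $C_j$. For a finite measure $\mu$ with $\mu(C_j)>0$, let

$$\Phi_j(\mu):=\frac{\mu(u_j)}{\mu(\psi_j)}\in[-1,1].$$

This is the estimate of $\varphi(X_i)$ that the truncated filter produces when $\mu$ is used as the prediction at time $j$. Indeed, the definitions give

$$\Phi_j(\mu)=\Phi_{j+1}\bigl((g_j^\Delta\cdot\mu)K_{j+1}\bigr)\quad(j<i),\qquad\Phi_i(\mu)=(g_i^\Delta\cdot\mu)(\varphi).\tag{2.3}$$

To measure the dependence on $\mu$, we give a weight to each step of a path. Choose $R$ such that $\mathrm P(\|W_j\|\le R,\ \|V_j\|\le R)\ge\frac34$ for all $j>0$. Put $R':=R+2\beta(R+\gamma)$, and choose $r\in(\frac13,1)$ so close to $1$ that

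$$(1-r^2)M_1^2\le m_1^2\exp\bigl(-2a_1(R')^{b_1}\bigr).\tag{2.4}$$

Define

$$\zeta_j(x,y):=\begin{cases}r&\text{if }\|y-f_j(x)\|\le R\text{ and }\|Y_j-h_j(y)\|\le R,\\ 1/r&\text{otherwise.}\end{cases}$$

The variable $\zeta_j(X_{j-1},X_j)$ is a function of $(W_j,V_j)$. These variables are therefore independent, and

$$\mathrm E[\zeta_j(X_{j-1},X_j)]\le q:=\frac{3r}4+\frac1{4r}<1.\tag{2.5}$$

Note that $q$ does not depend on $\Delta$. The weighted version of $\psi_j$ is defined by

$$w_i:=g_i^\Delta,\qquad w_{j-1}(x):=g_{j-1}^\Delta(x)\int\zeta_j(x,y)k_j(x,y)w_j(y)\,\mathrm dy.$$

**Lemma 2.2.** *For $0<j\le i$ and all finite measures $\mu,\mu'$ that charge $C_j$,*

$$|\Phi_j(\mu)-\Phi_j(\mu')|\le2\,\frac{\mu(w_j)}{\mu(\psi_j)}\,\frac{\mu'(w_j)}{\mu'(\psi_j)}.$$

*Proof.* Put $D_j(x,x'):=u_j(x)\psi_j(x')-u_j(x')\psi_j(x)$. We show by backward induction that

$$|D_j(x,x')|\le2w_j(x)w_j(x').\tag{2.6}$$

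The lemma then follows on integrating against $\mu\otimes\mu'$ and dividing by $\mu(\psi_j)\mu'(\psi_j)$.

For $j=i$, (2.6) holds because $|\varphi(x)-\varphi(x')|\le2$. Assume it for some $j>1$. Fix $x,x'$ and write $F(y,y'):=k_j(x,y)k_j(x',y')$. Then

$$D_{j-1}(x,x')=g_{j-1}^\Delta(x)g_{j-1}^\Delta(x')\iint F(y,y')D_j(y,y')\,\mathrm dy\,\mathrm dy'.$$

Since $D_j$ is antisymmetric, subtracting the symmetric function $\min(F(y,y'),F(y',y))$ from $F$ does not change the integral. It therefore suffices to check that

$$\bigl(F(y,y')-F(y',y)\bigr)^+\le\zeta_j(x,y)\,\zeta_j(x',y')\,F(y,y').$$

If either weight is $1/r$, their product is at least $1$ and this is clear. If both weights are $r$, then (A2) gives $\|y-y'\|\le2\beta(R+\gamma)$, so $\|y'-f_j(x)\|$ and $\|y-f_j(x')\|$ are at most $R'$. By (A3) and (2.4),

$$F(y',y)\ge(1-r^2)M_1^2\ge(1-r^2)F(y,y'),$$

as required. $\square$

## 3. Uniform convergence of the truncated filter

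We work on the window of times $\ell,\ldots,i$, where

$$T:=\lceil\Delta^{b_1+B}\rceil,\qquad\ell:=\max(1,i-T).$$

If $\ell>1$, we call a probability measure $\sigma$ *admissible* when $\sigma(C_{\ell-1})=1$. If $\ell=1$, only $\sigma=\pi_0$ is admissible. The next result shows that the truncated filter ends close to $\pi_i$ from every admissible start.

**Proposition 3.1.** *For large $\Delta$ and all $i>0$, there is a $\mathcal Y_i$-measurable variable $\xi$ with $\mathrm E[\xi]\le\exp(-c_2\Delta^B)$ such that*

$$|\Phi_\ell(\sigma K_\ell)-\pi_i(\varphi)|\le\xi$$

*simultaneously for all admissible $\sigma$ and all $\varphi$ with $\|\varphi\|_\infty\le1$.*

*Proof.* Put $\mu:=\pi_{\ell-1}K_\ell$. By Bayes' formula, the conditional law of $(X_\ell,\ldots,X_i)$ given $\mathcal Y_i$ is proportional to

$$\mu(\mathrm dx_\ell)\,g_\ell(x_\ell)\prod_{j=\ell+1}^ik_j(x_{j-1},x_j)\,g_j(x_j)\,\mathrm dx_j.$$

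We use this version of the conditional law throughout the proof. Let

$$G:=\{X_j\in C_j\text{ for }\ell\le j\le i\},\qquad p:=\mathrm P(G\mid\mathcal Y_i)>0,\qquad Z:=\prod_{j=\ell+1}^i\zeta_j(X_{j-1},X_j).$$

Replacing each $g_j$ by $g_j^\Delta$ restricts the conditional law to $G$. Unwinding the recursions for $u_\ell$, $\psi_\ell$ and $w_\ell$ therefore gives

$$\Phi_\ell(\mu)=\frac{\mathrm E[\varphi(X_i)\mathbf 1_G\mid\mathcal Y_i]}{p},\qquad t:=\frac{\mu(w_\ell)}{\mu(\psi_\ell)}=\frac{\mathrm E[Z\mathbf 1_G\mid\mathcal Y_i]}{p}.\tag{3.1}$$

The first identity yields $|\pi_i(\varphi)-p\,\Phi_\ell(\mu)|\le1-p$, and hence

$$|\pi_i(\varphi)-\Phi_\ell(\mu)|\le2(1-p).\tag{3.2}$$

Also, $\mathrm E[1-p]\le(T+1)\exp(-c_1\Delta^B)$ by (2.1). Since $T$ grows polynomially in $\Delta$, the choice $\xi:=2(1-p)$ settles the case $\ell=1$, with $c_2:=c_1/2$.

Suppose that $\ell>1$, and put $\mu':=\sigma K_\ell$. On $\Omega_\ell$, (2.2) gives $\mu'(w_\ell)\le\Lambda\mu(w_\ell)$ and $\mu'(\psi_\ell)\ge\Lambda^{-1}\mu(\psi_\ell)$. By Lemma 2.2 and $|\Phi_\ell|\le1$,

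$$\tfrac12|\Phi_\ell(\mu')-\Phi_\ell(\mu)|\le\min(1,\Lambda^2t^2)\le\min(1,\Lambda t)\le(1-p)+p\Lambda t.$$

By (3.1), $pt\le\mathrm E[Z\mid\mathcal Y_i]$. In view of (3.2), we may take

$$\xi:=2\,\mathbf 1_{\Omega_\ell^c}+4(1-p)+2\Lambda\,\mathrm E[Z\mid\mathcal Y_i].$$

The product $Z$ has $T$ independent factors, so (2.1) and (2.5) give

$$\mathrm E[\xi]\le(4T+6)\exp(-c_1\Delta^B)+2\exp\bigl(a\Delta^{b_1}-|\log q|\,\Delta^{b_1+B}\bigr).$$

This is at most $\exp(-c_2\Delta^B)$ for large $\Delta$. $\square$

**Theorem 3.1.** *Under (A1)–(A4), for all $\Delta>0$,*

$$\sup_{i>0}\mathrm E\bigl[\|\pi_i-\pi_i^\Delta\|_{\mathrm{TV}}\bigr]\le c_3\exp(-c_2\Delta^B).$$

*Proof.* The measure $\pi_{\ell-1}^\Delta$ is admissible, and $\pi_i^\Delta(\varphi)=\Phi_\ell(\pi_{\ell-1}^\Delta K_\ell)$ by (2.3). Proposition 3.1 gives the claim for large $\Delta$. The total variation distance is bounded, so increasing $c_3$ covers the remaining values. $\square$

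Theorem 3.1 of [4] asserts this bound with the exponent $B_1$ when $b_1=B_1\le B_2$, under an additional lower bound on $A_2$ if $B_1=B_2$. In those cases $B=B_1$, so that theorem follows.

## 4. Uniform convergence of particle approximations

We consider the class of approximations introduced in [4]. Let $(\mathcal H_j)_{j\ge0}$ be a filtration with $\mathcal H_0=\sigma(Y_1,Y_2,\ldots)$. Let

$$\tilde\pi_0^\Delta:=\pi_0,\qquad\tilde\pi_j^\Delta:=g_j^\Delta\cdot\nu_j,\qquad\mu_j:=\tilde\pi_{j-1}^\Delta K_j,\qquad j>0,$$

where $\nu_j=\nu_j^\Delta$ is an $\mathcal H_j$-measurable random finite measure, not necessarily normalised. It is subject to two conditions.

**(A5)** Almost surely, $0<\nu_j(g_j^\Delta)<\infty$.

**(A6)** There are $a_4,M_4,\Delta_0>0$ such that, for every $\Delta\ge\Delta_0$, $j>0$ and measurable $v$ with $\|v\|_\infty\le1$, almost surely,

$$\mathrm E\bigl[\,|\nu_j(v)-\mu_j(v\mathbf 1_{C_j})|\bigm|\mathcal H_{j-1}\bigr]\le\eta:=M_4\exp(-a_4\Delta^{b_2}).$$

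An importance sampling algorithm of this kind is described in [4, Section 5].

The bound in (A6) extends to random functions $v$ that are bounded by $1$ and $\mathcal H_{j-1}\otimes\mathcal B(\mathbb R^d)$-measurable. This is immediate if $v$ equals a deterministic function on each cell of a finite $\mathcal H_{j-1}$-measurable partition. A general $v$ is a limit of such functions in $L^1$ of the measure $\mathrm P(\mathrm d\omega)(\nu_j+\mu_j)(\omega,\mathrm dx)$, which is finite by (A6) with $v=1$.

The supremum of conditional expectations below is an essential supremum. With regular conditional distributions it agrees with the pointwise supremum, since countably many test functions then suffice.

**Theorem 4.1.** *Assume (A1)–(A6), and suppose that either*

(i) *$b_1<b_2$; or*

(ii) *$b_1=b_2$ and $a_4>2\kappa$.*

*Then, for all $\Delta\ge\Delta_0$,*

$$\sup_{i>0}\mathrm E\Bigl[\sup_{\|\varphi\|_\infty\le1}\mathrm E\bigl[\,|\pi_i(\varphi)-\tilde\pi_i^\Delta(\varphi)|\bigm|\mathcal Y_i\bigr]\Bigr]\le c_4\exp(-c_5\Delta^B).$$

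*Proof.* The left-hand side is at most $2$, so we may assume that $\Delta$ is large. In case (ii), choose the number $a>\kappa$ of Section 2 so that $2a<a_4$.

By (2.3), $\Phi_j(\nu_j)=\Phi_{j+1}(\mu_{j+1})$ for $j<i$, and $\Phi_i(\nu_i)=\tilde\pi_i^\Delta(\varphi)$. Hence

$$\tilde\pi_i^\Delta(\varphi)-\pi_i(\varphi)=\bigl(\Phi_\ell(\mu_\ell)-\pi_i(\varphi)\bigr)+\sum_{j=\ell}^i\bigl(\Phi_j(\nu_j)-\Phi_j(\mu_j)\bigr).\tag{4.1}$$

Since $\tilde\pi_{\ell-1}^\Delta$ is admissible, the first term is at most $\xi$ in absolute value, by Proposition 3.1. Each summand can be written as

$$\Phi_j(\nu_j)-\Phi_j(\mu_j)=\frac{(\nu_j-\mu_j)(u_j)-\Phi_j(\nu_j)\,(\nu_j-\mu_j)(\psi_j)}{\mu_j(\psi_j)}.\tag{4.2}$$

We estimate this on the event $\Omega_*:=\Omega_\ell\cap\cdots\cap\Omega_i\in\mathcal Y_i$.

Put $\theta_j:=M_1\lambda(\psi_{j+1})$ for $j<i$, and $\theta_i:=1$. On $\Omega_*$,

$$\Lambda^{-1}\theta_j\,g_j^\Delta\le\psi_j\le\theta_j\,g_j^\Delta.\tag{4.3}$$

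This is trivial for $j=i$. For $j<i$, it is (2.2) at time $j+1$ with $\sigma$ a point mass in $C_j$.

For $\Delta\ge1$, (A2) and (A4) give $g_j^\Delta\ge m_2\exp(-a_2(1+\gamma)^{b_2})$ on the ball of radius $1/\beta_0$ about $z_j$. Thus $\lambda(g_j^\Delta)\ge c_6$. The measure $\tilde\pi_{j-1}^\Delta$ is carried by $C_{j-1}$ if $j>1$ and equals $\pi_0$ if $j=1$, so (2.2) applies to it. Together with (4.3), it bounds the denominator in (4.2):

$$\mu_j(\psi_j)\ge\Lambda^{-1}M_1\lambda(\psi_j)\ge c_6M_1\Lambda^{-2}\theta_j.$$

The functions $u_j$ and $\psi_j$ vanish outside $C_j$ and are bounded by $M_2\theta_j$. They and $\theta_j$ are determined by the observations, and $\mathcal Y_i\subset\mathcal H_{j-1}$. Applying (A6) to both terms of the numerator in (4.2), and using $|\Phi_j(\nu_j)|\le1$, we obtain, on $\Omega_*$,

$$\mathrm E\bigl[\,|\Phi_j(\nu_j)-\Phi_j(\mu_j)|\bigm|\mathcal Y_i\bigr]\le\frac{2M_2\theta_j\eta}{c_6M_1\Lambda^{-2}\theta_j}=c_7\Lambda^2\eta.$$

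It now follows from (4.1) that

$$\mathrm E\bigl[\,|\pi_i(\varphi)-\tilde\pi_i^\Delta(\varphi)|\bigm|\mathcal Y_i\bigr]\le\xi+2\,\mathbf 1_{\Omega_*^c}+c_7(T+1)\Lambda^2\eta.$$

The right-hand side does not depend on $\varphi$. By Proposition 3.1 and (2.1), its mean is at most

$$\exp(-c_2\Delta^B)+(T+1)\bigl(2\exp(-c_1\Delta^B)+c_7M_4\exp(2a\Delta^{b_1}-a_4\Delta^{b_2})\bigr).$$

Under (i) or (ii), the last exponent is at most $-c_8\Delta^{b_2}$ for large $\Delta$. Since $b_2\ge B$ and $T$ grows polynomially in $\Delta$, the theorem follows. $\square$

It remains to compare the hypotheses with those of [4, Theorem 4.1]. That theorem assumes (A1)–(A6) and asserts the same bound, with the exponent $B_1$, in three cases:

1. $b_1=B_1<B_2\le b_2$ and $a_4>a_2$;
2. $b_1=B_1=B_2<b_2$, $a_4>a_2$ and $A_2>A_2^*$;
3. $b_1=B_1=B_2=b_2$, $a_4>a_4^*$ and $A_2>A_2^*$.

The thresholds have the form $A_2^*=(2+\Theta)\kappa$ and $a_4^*=2(1+\Theta)\kappa+a_2$, where $\Theta>1$ is a constant determined by the model. In all three cases $B=B_1$. The first two satisfy condition (i) above, and the third satisfies condition (ii) because $a_4^*>2\kappa$. The theorem of Heine and Crisan therefore follows in full, and the requirement $A_2>A_2^*$ can be dropped from it.
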